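# The Price of Exact Studentization under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interlacing scheme of Chen, Shao and Wu discards every second block of a time series. In return, its statistic has an exact Student distribution for every stationary $m$-dependent Gaussian sequence. We determine how much efficiency such exactness must cost. Consider all ratios of a linear estimator to the square root of a nonnegative quadratic form that are exactly $t_{k-1}$, where $k\le n/(2m)$. Their best efficiency is asymptotically $C_m(\sec(\pi k/(2n)))^{-2}$, with $C_m$ the Chebyshev polynomial. For large $m$ this is $\operatorname{sech}^2(\pi\theta/2)$, where $\theta=km/n$, whereas deleting blocks gives $1-\theta$. The sample mean itself can be exactly studentized, with about $\sqrt{2n/m}/\pi$ degrees of freedom and no more. As an application, the shortest exact Student interval has relative excess length of order $(m/n)^{2/3}$, against $(m/n)^{1/2}$ for block schemes.

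## 1. Introduction

Student's distribution is widely used to calibrate inference on the mean $\mu$ of a stationary sequence $X_1,\dots,X_n$. Chen, Shao and Wu (2014) form sums $Y_1,\dots,Y_k$ over blocks of length $m_1$, separated by discarded blocks of length $m\le m_1$. Up to a constant factor, their statistic is

$$
T=\frac{\sqrt{k(k-1)}\,(\bar Y-m_1\mu)}{\big(\sum_{j=1}^k(Y_j-\bar Y)^2\big)^{1/2}}. \tag{1.1}
$$

They prove Cramér type moderate deviation theorems for it. On the basis of simulations they recommend Student critical values and the *interlacing* choice $m_1=m$, and they conclude that accuracy can be gained by giving up data.

An idealized case shows where the accuracy comes from. If $(X_i)$ is Gaussian and $m$-dependent, then $T$ is exactly $t_{k-1}$, whatever the autocovariances. The price is that the efficiency relative to the sample mean is about

$$
1-\theta,\qquad \theta=km/n\le 1/2. \tag{1.2}
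$$

This paper asks how much of that price is necessary. We show that the optimal efficiency is given by a Chebyshev polynomial, and that the unavoidable loss is quadratic rather than linear in $\theta$. Interlacing is asymptotically optimal for $m=1$ and for no other $m$.

Later work on these statistics concerns approximations. Chen, Shao, Wu and Xu (2016) and Gao, Shao and Shi (2022) treat blocks without gaps, where the covariance between neighboring blocks causes a bias. Jirak (2026) estimates this bias and obtains the relative error $O((1+x^3)/\sqrt n)$ at level $x$ for the full sum. Student limits are used by Müller (2007) and Ibragimov and Müller (2010). Lazarus, Lewis and Stock (2021) derive the asymptotic trade-off between size and power for kernel and series estimators. The exact procedures that we know rely on separation in time, as in spaced batch means (Fox, Goldsman and Swain, 1991) and the split samples of Dufour and Torrès (1998). Our formulation follows Scheffé's (1943) treatment of the Behrens–Fisher problem. We know of no earlier optimality result of this kind for time series.

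Several tools come from other fields. Condition (2.3) below is the real form of the error-correction condition for quantum codes. Knill, Laflamme and Viola (2000) meet that condition by using disjoint sets of eigenvectors. For a single matrix, the pairing and dimension arguments appear in Choi, Kribs and Życzkowski (2006). The polynomial in our upper bound is the window of Dolph (1946). The main new step is a family of quadrature rules which shows that this bound is attained.

Section 2 defines exactness and efficiency, and Section 3 states the results. Section 4 treats confidence intervals, Section 5 gives numerical values, and Section 6 contains the proofs.

## 2. Exact Statistics

### 2.1. Exactness and efficiency

Let $1\le m<n$. Write $X=(X_1,\dots,X_n)^\top$ and $\gamma(h)=\operatorname{cov}(X_0,X_h)$. Let $\mathcal G_m$ be the class of stationary Gaussian sequences with $\gamma(0)>0$ and $\gamma(h)=0$ for $h>m$. We consider all statistics

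$$
T=\frac{w^\top X-\mu}{(X^\top QX)^{1/2}},\qquad w^\top\mathbf 1=1,\quad Q\mathbf 1=0, \tag{2.1}
$$

where $w$ and the nonzero positive semidefinite matrix $Q$ are nonrandom. This form covers batch means, overlapping batch means, series estimators and positive semidefinite lag windows.

Call $T$ *pivotal* if its law is the same throughout $\mathcal G_m$. Call it *exact with $d$ degrees of freedom* if this law is $t_d$. Its *efficiency* is

$$
e(T)=\frac1{n|w|^2}, \tag{2.2}
$$

the ratio of $\operatorname{var}(\bar X)$ to $\operatorname{var}(w^\top X)$ for uncorrelated data. For (1.1), this is the fraction of observations retained. Let $e_{n,m}(k)$ be the supremum of $e(T)$ over exact statistics with $k-1$ degrees of freedom.

### 2.2. Balanced subspaces

Put $A_0=I$. For $h\ge1$, let $A_h$ have entries $1/2$ where $|i-j|=h$ and $0$ elsewhere. A subspace $U\subset\mathbb R^n$ is *balanced up to lag $m$*, with profile $(r_1,\dots,r_m)$, if

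$$
v^\top A_hv=r_h|v|^2\qquad\text{for all } v\in U,\ 1\le h\le m. \tag{2.3}
$$

We set $r_0=1$. Let $P$ be the orthogonal projection on such a subspace, and suppose that $\dim U=k\ge2$ and $P\mathbf 1\ne0$. Define $T_U$ by (2.1) with

$$
w=\frac{P\mathbf 1}{|P\mathbf 1|^2},\qquad Q=\frac{|w|^2}{k-1}\Big(P-\frac{ww^\top}{|w|^2}\Big). \tag{2.4}
$$

In $\mathcal G_m$ the covariance matrix is $\Sigma=\gamma(0)I+2\sum_{h=1}^m\gamma(h)A_h$. By polarization of (2.3), $P\Sigma P$ is a multiple of $P$. Hence $T_U$ is exact with $k-1$ degrees of freedom, and $e(T_U)=|P\mathbf 1|^2/n$. The statistic (1.1) arises when $U$ is spanned by the indicators of the retained blocks.

Gaps are unavoidable if one demands linear forms that are independent under *every* stationary $m$-dependent law. To see this, take $X_i=\sigma_iZ_i$, where the $Z_i$ are independent standard normal and $\sigma_i^2$ is a moving sum of $m+1$ independent uniform variables, independent of $(Z_i)$. Then

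$$
\operatorname{cov}\big((a^\top X)^2,(b^\top X)^2\big)\ge\sum_{i,j}a_i^2b_j^2\operatorname{cov}(\sigma_i^2,\sigma_j^2).
$$

So independent forms have supports more than $m$ apart, and $k$ nonzero ones leave at least $(k-1)m$ observations unused. The gains below are possible because Gaussian exactness needs only (2.3).

## 3. Main results

### 3.1. Weighted Interlacing

Let $M=\lfloor n/m\rfloor$ and $2\le k\le M/2$. The $M$ consecutive block sums of length $m$ are stationary and one-dependent, so we work in $\mathbb R^M$. Instead of deleting the even blocks, give them a smaller weight:

$$
a_j=\cos\varphi-(-1)^j\sin\varphi,\qquad \varphi=\frac{\pi k}{2(M+1)}. \tag{3.1}
$$

The value $\varphi=0$ would give the sample mean, and $\varphi=\pi/4$ would give interlacing.

The matrix $A_1$ has orthonormal eigenvectors $s_l$, proportional to $(\sin(\pi lj/(M+1)))_{j\le M}$, with eigenvalues $\kappa_l=\cos(\pi l/(M+1))$. With $r=a^\top A_1a/|a|^2$, put

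$$
v_l=\Big(\frac{1+r/\kappa_l}2\Big)^{1/2}s_l+\Big(\frac{1-r/\kappa_l}2\Big)^{1/2}s_{M+1-l},\qquad 1\le l\le k. \tag{3.2}
$$

Exchange one direction in the span of these vectors for $a$, as in Lemma 6.1, and regard the result as a subspace $U$ of block-constant vectors in $\mathbb R^n$. We call $T_U$ the *weighted interlacing statistic*.

**Theorem 3.1.** *The weighted interlacing statistic is exact with $k-1$ degrees of freedom, and*

$$
e(T_U)\ge\frac{Mm}n\cos^2\frac{\pi k}{2(M+1)}. \tag{3.3}
$$

The gain is not confined to uncorrelated data. Suppose $n=Mm$ and adjacent block sums have correlation $\rho$. Then

$$
\frac{\operatorname{var}(\bar X)}{\operatorname{var}(w^\top X)}=e(T_U)\,\frac{1+2\rho(1-1/M)}{1+2\rho r}.
$$

Since $r\le1-1/M$, this is at least $e(T_U)$ whenever $\rho\ge0$.

### 3.2. Optimal Efficiency

Let $C_m$ be the Chebyshev polynomial, $C_m(\cos y)=\cos my$. For $0\le\omega<\pi$ define

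$$
E_m(\omega)=C_m\big(\sec(\omega/2)\big)^{-2}=\operatorname{sech}^2(m\eta/2),\qquad \eta=\int_0^\omega\sec(y/2)\,dy. \tag{3.4}
$$

The two expressions agree because $\cosh(\eta/2)=\sec(\omega/2)$. Since $\eta\ge\omega$,

$$
1/E_m(\omega)\ge1+m^2\omega^2/4. \tag{3.5}
$$

**Theorem 3.2.** *Let $T$ in (2.1) be pivotal, and let $d=\operatorname{rank}Q$. Then*

$$
e(T)\le\Big(1+\frac mn\Big)E_m\Big(\frac{\pi d}{n+m}\Big). \tag{3.6}
$$

*If $T$ is exact, then $d$ is its number of degrees of freedom.*

Our main theorem says that this bound is asymptotically attained over the whole range covered by (1.1).

**Theorem 3.3.** *As $n/m\to\infty$, with $m$ bounded or not,*

$$
\max_{2\le k\le n/(2m)}\big|e_{n,m}(k)-E_m(\pi k/n)\big|\to0. \tag{3.7}
$$

*In particular, if $k$ is in this range, $m\to\infty$ and $km/n\to\theta$, then*

$$
e_{n,m}(k)\to\operatorname{sech}^2(\pi\theta/2).
$$

At the interlacing value $\theta=1/2$, the limit is $1/2$ for $m=1$, about $0.554$ for $m=2$, and about $0.570$ as $m\to\infty$.

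If $km/n\to0$ and $k^2m/n\to\infty$, then (3.3), (3.5) and (3.6) give

$$
1-e_{n,m}(k)\sim\frac{\pi^2}4\Big(\frac{km}n\Big)^2. \tag{3.8}
$$

In this range weighted interlacing already attains the optimal constant.

### 3.3. Studentizing the Sample Mean

For smaller $k$, no efficiency need be lost.

**Theorem 3.4.** *Let $n=Mm$ for an integer $M\ge20$. Let $d^*$ be the largest number of degrees of freedom of an exact statistic with numerator $\bar X-\mu$. Then*

$$
\Big\lfloor\frac{\sqrt{2M}}\pi\Big\rfloor-1\le d^*\le\frac{\sqrt2}\pi\,\frac{M+1}{\sqrt{M-1}}. \tag{3.9}
$$

Thus $d^*=\sqrt{2n/m}/\pi+O(1)$, uniformly in $m$.

### 3.4. Geometric Dependence and Non-Gaussian Data

Now let $(X_i)$ be stationary with absolutely summable covariances. Put

$$
f(\lambda)=\sum_{h\in\mathbb Z}\gamma(h)e^{ih\lambda},\qquad \delta_m=2\sum_{h>m}|\gamma(h)|.
$$

**Theorem 3.5.** *Let $T_U$ be given by (2.4), where $U$ has dimension $k$ and is balanced up to lag $m$.*

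*(1) If $(X_i)$ is Gaussian and $f\ge f_0>0$, then*

$$
\sup_{x\in\mathbb R}\Big|\log\frac{\mathbb P(T_U\ge x)}{\mathbb P(t_{k-1}\ge x)}\Big|\le\frac{k\delta_m}{f_0}. \tag{3.10}
$$

*(2) Suppose instead that $(X_i)$ has finite fourth moments and absolutely summable fourth cumulants, and that $\sqrt n(\bar X-\mu)\Rightarrow N(0,f(0))$ with $f(0)>0$. If $m,k\to\infty$ and $e(T_U)\to1$, then $T_U\Rightarrow N(0,1)$.*

Both dependence conditions of Chen, Shao and Wu, geometric $\beta$-mixing and geometric moment contraction, give $\delta_m=O(e^{-cm^\tau})$. For Gaussian data, a large multiple of $(\log n)^{1/\tau}$ as the lag $m$ therefore makes (3.10) smaller than any prescribed power of $1/n$, over the entire tail. For non-Gaussian data we claim only part (2), and no moderate deviation theorem.

## 4. Applications

An exact statistic gives the confidence interval

$$
w^\top X\pm t_{d,\alpha/2}\,(X^\top QX)^{1/2}, \tag{4.1}
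$$

whose coverage is $1-\alpha$ throughout $\mathcal G_m$. More degrees of freedom reduce the critical value but cost efficiency. Our bounds identify the best compromise.

Let $z=\Phi^{-1}(1-\alpha/2)$. Let $\ell(T)$ be the expected length of (4.1) for independent $N(\mu,\sigma^2)$ data, divided by the length $2z\sigma/\sqrt n$ of the interval with known covariance.

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and let $n/m\to\infty$. Over all exact statistics, with any number of degrees of freedom,*

$$
\inf_T\ell(T)=1+\Big(\frac38+o(1)\Big)\Big(\frac{\pi z^2m}n\Big)^{2/3}. \tag{4.2}
$$

*Weighted interlacing with $k\sim(zn/(\pi m))^{2/3}$ attains (4.2).*

For the block schemes (1.1), the same calculation with $e\le1-(k-1)m/n$ gives an excess length of at least $(z+o(1))(m/(2n))^{1/2}$.

The intervals also apply to a $p$-dimensional mean. Suppose each coordinate series satisfies Theorem 3.5(1), with common bounds $f_0$ and $\delta_m$. Then the Bonferroni intervals based on $T_U$ have simultaneous coverage at least $1-\alpha\exp(k\delta_m/f_0)$, for every $p$.

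## 5. A numerical comparison

Table 1 evaluates the limits in (1.2), (3.3) and (3.7).

**Table 1.** Limiting efficiencies when $km/n\to\theta$.

| $\theta$ | Deleting blocks | Weighted interlacing (optimum for $m=1$) | Optimum, $m=2$ | Optimum, $m\to\infty$ |
|---|---|---|---|---|
| 0.1 | 0.900 | 0.976 | 0.976 | 0.976 |
| 0.2 | 0.800 | 0.905 | 0.907 | 0.907 |
| 0.3 | 0.700 | 0.794 | 0.804 | 0.807 |
| 0.4 | 0.600 | 0.655 | 0.682 | 0.690 |
| 0.5 | 0.500 | 0.500 | 0.554 | 0.570 |

The finite-sample bounds are also informative. The big-block-small-block design simulated by Chen, Shao and Wu has $n=1000$, $m=7$, $k=20$ and efficiency $0.86$. With the same lag and degrees of freedom, weighted interlacing has efficiency at least $0.946$, and no exact statistic exceeds $0.965$.

## 6. Proofs

We first show that pivotality forces (2.3), and test this condition against a Chebyshev polynomial. For the matching construction, we represent one profile by many quadrature rules with disjoint sets of frequencies. Each rule supplies one dimension of a balanced subspace.

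We begin with two ways of modifying balanced subspaces. The efficiency of a subspace means $|P\mathbf 1|^2/n$.

**Lemma 6.1.** *(i) Let $V$ be balanced up to lag $m$, with profile $(r_h)$ and $\dim V\ge k+m-1$. Let $a\neq0$ satisfy $a^\top A_ha=r_h|a|^2$ for $h\le m$. Then $a$ lies in a $k$-dimensional balanced subspace with the same profile. Its efficiency is at least $(\mathbf 1^\top a)^2/(n|a|^2)$.*

*(ii) Let $b,q$ be positive integers with $bq\ge m$, and put $n'=\lfloor n/b\rfloor$. A subspace of $\mathbb R^{n'}$ balanced up to lag $q$, with efficiency $e$, yields a subspace of $\mathbb R^n$ of the same dimension, balanced up to lag $m$, with efficiency $en'b/n$.*

*Proof.* (i) The case $a\in V$ is immediate. Otherwise let

$$
V_0=\{v\in V:\ v^\top(A_h-r_hI)a=0,\ 1\le h\le m\}.
$$

Then $\dim V_0\ge k-1$, and every quadratic form $A_h-r_hI$ vanishes on $V_0\oplus\mathbb Ra$. Take a $k$-dimensional subspace of this sum containing $a$. The projection of $\mathbf 1$ on it is at least as long as its projection on $a$.

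(ii) Let $J:\mathbb R^{n'}\to\mathbb R^n$ repeat each coordinate $b$ times, divide by $\sqrt b$, and append zeros. It is an isometry, and $J^\top\mathbf 1=\sqrt b\,\mathbf 1$. For $h\le m$, the matrix $J^\top A_hJ$ is symmetric Toeplitz and vanishes beyond lag $q$. So the image of the subspace under $J$ has the stated properties. ∎

**Proof of Theorem 3.1.** Let $\epsilon=1$ if $M$ is odd and $\epsilon=0$ otherwise. From (3.1),

$$
a^\top A_1a=(M-1)\cos2\varphi,\qquad |a|^2=M+\epsilon\sin2\varphi,\qquad \mathbf 1^\top a=M\cos\varphi+\epsilon\sin\varphi.
$$

Thus $0\le r\le\cos2\varphi=\kappa_k$, so (3.2) is well defined. Also $(\mathbf 1^\top a)^2\ge M|a|^2\cos^2\varphi$.

The unit vectors $v_l$ use disjoint pairs of eigenvectors. Since $\kappa_{M+1-l}=-\kappa_l$, they satisfy $v_l^\top A_1v_l=r$. Their span is therefore balanced up to lag one. Apply Lemma 6.1(i) with lag one, and then Lemma 6.1(ii) with $b=m$ and $q=1$. ∎

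**Lemma 6.2.** *If $T$ is pivotal, then the range of $Q$ is balanced, with profile $r_h=w^\top A_hw/|w|^2$. If $T$ is exact, its number of degrees of freedom is $\operatorname{rank}Q$.*

*Proof.* Take $\mu=0$ and fix $1\le h\le m$. For $|t|<1/2$, the matrix $\Sigma_t=I+t(A_h-r_hI)$ comes from a member of $\mathcal G_m$, because $1+t(\cos h\lambda-r_h)>0$. Under $\Sigma_t$, the numerator of $T$ is $N(0,|w|^2)$ for every $t$.

The matrices $\Sigma_t^{1/2}Q\Sigma_t^{1/2}$ and $Q^{1/2}\Sigma_tQ^{1/2}$ have the same eigenvalues. So, with $Z\sim N(0,I)$, the form $X^\top QX$ has the law of $(Z^\top QZ)(1+tD)$, where

$$
D=\frac{Z^\top Q^{1/2}(A_h-r_hI)Q^{1/2}Z}{Z^\top QZ},\qquad |D|\le2.
$$

The logarithms of $|w^\top X|$ and $X^\top QX$ are integrable, and $\mathbb E\log T^2$ does not depend on $t$. Hence $\mathbb E\log(1+tD)=0$. Adding the identities for $t$ and $-t$ gives $\mathbb E\log(1-t^2D^2)=0$. Thus $D=0$ almost surely, which is the first assertion.

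Now let $X\sim N(0,I)$ and $d=\operatorname{rank}Q$. The projection $w_0$ of $w$ on $\ker Q$ is nonzero, since $\mathbf 1\in\ker Q$ and $w^\top\mathbf 1=1$. The statistic $T$ differs by a bounded variable from $w_0^\top X/(X^\top QX)^{1/2}$. In this ratio the numerator and denominator are independent, and $X^\top QX$ lies between two positive multiples of a $\chi^2_d$ variable. Hence, for $p>0$, $\mathbb E|T|^p<\infty$ exactly when $p<d$. This identifies the degrees of freedom. ∎

**Proof of Theorem 3.2.** Put $N=n+m$, $\omega=\pi d/N$ and

$$
G(\lambda)=C_m\Big(\frac{\cos(\lambda/2)}{\cos(\omega/2)}\Big)^2=\sum_{h=0}^mg_h\cos h\lambda.
$$

Then $G\ge0$, $G(0)=1/E_m(\omega)$, and $G\le1$ for $\omega\le|\lambda|\le\pi$.

For $v\in\mathbb R^n$ let $\hat v(\lambda)=\sum_jv_je^{ij\lambda}$. The trigonometric polynomial $G|\hat v|^2$ has degree less than $N$. Its average over the circle therefore equals its average over the points $\lambda_l=2\pi l/N$, $-N/2<l\le N/2$. That is,

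$$
\sum_{h=0}^mg_h\,v^\top A_hv=\frac1N\sum_lG(\lambda_l)|\hat v(\lambda_l)|^2. \tag{6.1}
$$

Every $v$ in the range of $Q$ has $\hat v(0)=0$. The conditions $\hat v(\lambda_l)=0$ for $0<|l|<d/2$ are at most $d-1$ real linear equations. So some unit vector in the range of $Q$ satisfies them all. For this vector, (6.1), Parseval's identity and Lemma 6.2 give

$$
\sum_{h=0}^mg_hr_h\le1. \tag{6.2}
$$

Now apply (6.1) to $w$ and keep only the term $l=0$. This gives $|w|^2\sum_hg_hr_h\ge G(0)/N$. With (6.2) we obtain $|w|^2\ge G(0)/N$, which is (3.6). The last assertion is part of Lemma 6.2. ∎

For Theorem 3.3 we need the following quadrature rules. Say that distinct frequencies $y_0,\dots,y_m\in[0,\pi)$ *carry* a profile $(r_h)$ if there are weights $q_l>0$ with

$$
\sum_{l=0}^mq_l\cos hy_l=r_h,\qquad 0\le h\le m. \tag{6.3}
$$

The matrix $(\cos hy_l)$ is invertible, by polynomial interpolation in $\cos y$. So the weights are unique and depend continuously on the frequencies.

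**Lemma 6.3.** *Let $m\ge2$ and $0<m\omega\le1.58$. There is a profile with the following two properties.*

*(i) It is carried by sets of frequencies with $y_0=0$ and with $q_0$ arbitrarily close to $E_m(\omega)$.*

*(ii) For each $0<t<\omega$ it is carried by frequencies $y_0(t),\dots,y_m(t)$. These are continuously differentiable in $t$, take values in disjoint subintervals of $(0,\pi)$, and satisfy $|y_l'(t)|\ge1$.*

*Proof. Step 1: the profile.* Change variables to

$$
u(\lambda)=\frac{2\cos^2(\lambda/2)}{\cos^2(\omega/2)}-1.
$$

This function is affine in $\cos\lambda$ and decreasing on $[0,\pi]$. It maps $[\omega,\pi]$ onto $[-1,1]$, and $u_0:=u(0)=\cosh\eta$, with $\eta$ as in (3.4).

The numbers $x_j=\cos(2\pi j/m)$, $0\le j<m$, are the zeros of $C_m-1$, counted with multiplicity. Therefore

$$
g(z):=\frac1m\sum_j\frac1{z-x_j}=\frac{C_m'(z)}{m(C_m(z)-1)},\qquad K:=\frac1{g(u_0)}=\sinh\eta\,\tanh\frac{m\eta}2.
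$$

Define

$$
L(p)=\frac Km\sum_j\frac{p(x_j)}{u_0-x_j},
$$

so that $L(1)=1$. Let $r_h=L(p_h)$, where $p_h$ is the polynomial with $p_h(u(\lambda))=\cos h\lambda$.

*Step 2: the weights.* Fix $\xi=\cosh\zeta$ with $0<\zeta\le\eta$, and fix $\phi\in(0,\pi/m)$. Put $\psi=m\phi$ and $c=\cos\psi$. The zeros of $C_m-c$ are $z_l=\cos\phi_l$, $1\le l\le m$, where

$$
\phi_l=\frac{(l-1)\pi}m+\phi\quad(l\text{ odd}),\qquad \phi_l=\frac{l\pi}m-\phi\quad(l\text{ even}).
$$

We claim that $L(p)=q_0p(\xi)+\sum_{l\ge1}q_lp(z_l)$ whenever $\deg p\le m$, with

$$
q_0=\frac{1-c}{C_m(\xi)-c},\qquad q_l=\frac1{u_0-z_l}\Big[\frac Km-\frac{(1-c)(u_0-\xi)}{(\xi-z_l)C_m'(z_l)}\Big]. \tag{6.4}
$$

Indeed, the Lagrange polynomials for the nodes $\xi$ and $z_l$ are

$$
\frac{C_m(u)-c}{C_m(\xi)-c}\qquad\text{and}\qquad \frac{C_m(u)-c}{(z_l-\xi)C_m'(z_l)}\Big(1+\frac{z_l-\xi}{u-z_l}\Big).
$$

Apply $L$ to them and use $C_m(x_j)=1$. By partial fractions and the formula for $g$,

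$$
L\Big(\frac1{u-z_l}\Big)=\frac{1-Kg(z_l)}{u_0-z_l},\qquad g(z_l)=-\frac{C_m'(z_l)}{m(1-c)}.
$$

Substitution gives (6.4). Thus (6.3) holds with $y_0=u^{-1}(\xi)$ and $y_l=u^{-1}(z_l)$, and $q_0$ is always positive.

If $\xi=u_0$, then $y_0=0$ and all the weights are positive. As $\psi\uparrow\pi$, we have $q_0\to2/(C_m(u_0)+1)=E_m(\omega)$. This proves (i).

*Step 3: positivity.* For (ii), choose the first two frequencies symmetrically about $\omega$:

$$
y_0=\omega-t,\qquad y_1=\omega+t.
$$

That is, $\cosh\zeta=u(\omega-t)$ and $\cos\phi=u(\omega+t)$.

Since $\omega\le0.79$, we have $y\le\tan y\le1.28y$ on $[0,\omega]$. Hence

$$
\frac{\phi^2}8\le-\log\cos\frac\phi2=\int_{\omega/2}^{(\omega+t)/2}\tan y\,dy\le1.28\,\frac{t(2\omega+t)}8,
$$

$$
\frac{\zeta^2}8\ge\log\cosh\frac\zeta2=\int_{(\omega-t)/2}^{\omega/2}\tan y\,dy\ge\frac{t(2\omega-t)}8.
$$

In particular, $\psi^2\le3.84(m\omega)^2t/\omega<\pi^2t/\omega$. So $\psi<\pi$, as Step 2 requires.

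The partial fraction expansion of the tangent gives $\tan y\le y/(1-4y^2/\pi^2)$ on $[0,\pi/2)$. Also $\omega/2\le1.03\sin(\omega/2)$. Therefore

$$
\tan\frac\psi2\le\frac{m\phi\,\omega}{2(\omega-t)},\qquad \frac{u_0-\xi}{\sinh\eta}=\frac{\sin^2((\omega-t)/2)}{\sin(\omega/2)}\le1.03\,\frac{(\omega-t)^2}{2\omega}.
$$

Combining these bounds with $\sinh\zeta\ge\zeta$, we get

$$
\frac{(u_0-\xi)\tan(\psi/2)}{\sinh\eta\,\sinh\zeta}\le\frac{1.03\sqrt{1.28}}4\,m(\omega-t)\Big(\frac{2\omega+t}{2\omega-t}\Big)^{1/2}<0.3\,m\omega<\tanh\frac{m\eta}2. \tag{6.5}
$$

The middle inequality uses $(\omega-t)^2(2\omega+t)\le\omega^2(2\omega-t)$. The last uses $\eta\ge\omega$ and $\tanh y\ge0.8y$ on $[0,0.79]$.

Now $|C_m'(z_l)|=m\sin\psi/\sin\phi_l$. By the Cauchy–Schwarz inequality, $\sinh\zeta\sin\phi_l\le\xi-\cos\phi_l$. So (6.4) and (6.5) give

$$
m(u_0-z_l)\,q_l\ge K-\frac{(u_0-\xi)\tan(\psi/2)}{\sinh\zeta}>0.
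$$

*Step 4: the derivatives.* For $l\ge1$ we have $y_l=\Lambda(\phi_l)$, where

$$
\Lambda(\phi)=2\arccos\big(\cos(\omega/2)\cos(\phi/2)\big),\qquad \Lambda'(\phi)=\Big(1+\frac{\tan^2(\omega/2)}{\sin^2(\phi/2)}\Big)^{-1/2}.
$$

The derivative is positive and increasing on $(0,\pi)$. Since $y_1'=1$ and $\phi_l\ge\phi$, it follows that $|y_l'|=\Lambda'(\phi_l)/\Lambda'(\phi)\ge1$. Clearly $|y_0'|=1$. The ranges are disjoint because $y_0<\omega$ and $(l-1)\pi/m<\phi_l<l\pi/m$. ∎

**Lemma 6.4.** *Fix $m$ and $\omega$ as in Lemma 6.3, and let $0<\omega'<\omega$ and $\varepsilon>0$. For all large $n$ and all $2\le k\le\omega'n/\pi$, there is a $k$-dimensional subspace of $\mathbb R^n$, balanced up to lag $m$, with efficiency at least $E_m(\omega)-\varepsilon$.*

*Proof.* Use the profile of Lemma 6.3. We construct a subspace $V$ and a vector $a$ to which Lemma 6.1(i) applies.

Choose $\delta>0$ with $\omega-2\delta>\omega'$, and put $\Delta=\pi/(n+1)$. For each multiple $t$ of $\Delta$ in $[\delta,\omega-\delta]$, let $j_l(t)=\lfloor y_l(t)/\Delta\rfloor$. For large $n$, these indices are all distinct and lie in $\{1,\dots,n\}$. For a common $l$, distinctness follows from $|y_l'|\ge1$. The rest holds because the sets $y_l([\delta,\omega-\delta])$ are disjoint compact subsets of $(0,\pi)$.

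By continuity and compactness, for large $n$ the rounded frequencies $j_l(t)\Delta$ still carry the profile, for all these $t$. Let $\tilde q_l(t)$ be their weights. With $s_j\in\mathbb R^n$ the unit eigenvector of $A_1$ with eigenvalue $\cos j\Delta$, put

$$
v_t=\sum_{l=0}^m\tilde q_l(t)^{1/2}s_{j_l(t)}.
$$

Different $v_t$ use disjoint sets of eigenvectors. Hence, by (6.3), $v^\top C_h(A_1)v=r_h|v|^2$ for $h\le m$ and all $v$ in their span.

Let $V$ consist of the vectors in this span whose first $m$ and last $m$ coordinates vanish. For such vectors, the Chebyshev recursion gives $C_h(A_1)v=A_hv$ for $h\le m$. Thus $V$ is balanced, and for large $n$,

$$
\dim V\ge(\omega-2\delta)n/\pi-2m-1\ge k+m-1.
$$

Next take frequencies $y_l$ and weights $q=(q_l)$ from Lemma 6.3(i), with $q_0>E_m(\omega)-\varepsilon$. Let $B$ be a closed ball about $q$ inside the positive orthant. For $p\in B$ define

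$$
a_j(p)=\sqrt{p_0/n}+\sum_{l=1}^m\sqrt{2p_l/n}\,\cos jy_l,\qquad 1\le j\le n.
$$

Let $H=(\cos hy_l)_{h,l}$. Summing geometric series gives

$$
\big(a(p)^\top A_ha(p)\big)_{0\le h\le m}=Hp+R_n(p),
$$

where $R_n$ is continuous and $\sup_B|R_n|=O(1/n)$. For large $n$, the map $p\mapsto q-H^{-1}R_n(p)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, and this point is $q+O(1/n)$.

The corresponding vector satisfies $a^\top A_ha=r_h$ exactly, for $0\le h\le m$. Moreover $(\mathbf 1^\top a)^2/n\to q_0$. Lemma 6.1(i) completes the proof. ∎

**Proof of Theorem 3.3.** It suffices to consider sequences along which $km/n\to\theta\in[0,1/2]$ and $m$ is either constant or tends to infinity. Along such a sequence $E_m(\pi k/n)$ has a limit $E$. By (3.4), $E=E_m(\pi\theta/m)$ in the first case and $E=\operatorname{sech}^2(\pi\theta/2)$ in the second. Theorem 3.2 gives $\limsup e_{n,m}(k)\le E$.

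If $\theta=0$ or $m=1$, the matching lower bound follows from Theorem 3.1. Assume now that $\theta>0$.

If $m\ge2$ is constant, apply Lemma 6.4 with $\pi\theta/m<\omega'<\omega\le1.58/m$. This is possible because $\pi/2<1.58$. Then let $\omega\downarrow\pi\theta/m$ and $\varepsilon\downarrow0$.

If $m\to\infty$, fix $q\ge2$ and put $b=\lceil m/q\rceil$ and $n'=\lfloor n/b\rfloor$. Then $n'\to\infty$, $k/n'\to\theta/q$ and $n'b/n\to1$. The preceding argument with lag $q$, followed by Lemma 6.1(ii), gives $\liminf e_{n,m}(k)\ge E_q(\pi\theta/q)$. Let $q\to\infty$. ∎

**Proof of Theorem 3.4.** Let $k=\lfloor\sqrt{2M}/\pi\rfloor$, so that $2\le k\le M/2$. In $\mathbb R^M$, the vector $a=\mathbf 1$ has $r=1-1/M$. Also $\kappa_k\ge1-\pi^2k^2/(2M^2)\ge r$. So (3.2) and Lemma 6.1 give a $k$-dimensional balanced subspace of $\mathbb R^n$ containing $\mathbf 1$. For it, (2.4) gives $w=\mathbf 1/n$. This proves the lower bound.

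For the upper bound, use (6.2) with $r_h=1-h/n$. Put $y=\cos(\lambda/2)$ and $\beta=\sec(\omega/2)\ge1$. Taylor's formula gives

$$
2G(\lambda)=1+C_{2m}(\beta y)=1+\cos m\lambda+\sum_{j\ge1}\frac{(\beta-1)^j}{j!}\,y^jC_{2m}^{(j)}(y).
$$

Differentiation and multiplication by $y$ both preserve nonnegativity of Chebyshev coefficients. The terms of the sum are even in $y$, and $C_{2h}(y)=\cos h\lambda$. Hence $G-(1+\cos m\lambda)/2$ has nonnegative cosine coefficients, with sum $S=G(0)-1$.

It follows that $\sum_hhg_h\le m/2+mS$. So (6.2) gives $S\le(1/2+S)/M$, that is, $S\le1/(2(M-1))$. On the other hand, (3.5) gives $S\ge\pi^2d^2/(4(M+1)^2)$. Together these prove (3.9). ∎

**Proof of Theorem 3.5.** Take $\mu=0$. Let $\Sigma_U$ be the covariance matrix of $PX$ in an orthonormal basis of $U$. The lags up to $m$ contribute a multiple of the identity. The remaining lags contribute a matrix of norm at most $\delta_m$. So the extreme eigenvalues of $\Sigma_U$ satisfy

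$$
\sigma_{\max}^2-\sigma_{\min}^2\le2\delta_m. \tag{6.6}
$$

(1) The statistic $T_U$ depends only on the direction of $PX$. By polar coordinates, this direction has density

$$
(\det\Sigma_U)^{-1/2}(v^\top\Sigma_U^{-1}v)^{-k/2}
$$

with respect to the uniform law on the sphere, under which $T_U\sim t_{k-1}$. The logarithm of the density is at most $(k/2)\log(\sigma^2_{\max}/\sigma^2_{\min})$ in absolute value. Since $\sigma^2_{\min}\ge f_0$, (6.6) bounds this by $k\delta_m/f_0$.

(2) Write $e=e(T_U)$. We have $|w-\mathbf 1/n|^2=(1/e-1)/n=o(1/n)$, and $\|\Sigma\|$ is bounded. Hence $\sqrt n\,w^\top X\Rightarrow N(0,f(0))$ and $w^\top\Sigma w/|w|^2\to f(0)$. By (6.6), all eigenvalues of $\Sigma_U$ tend to $f(0)$ uniformly.

Write $nQ=\Pi/((k-1)e)$, where $\Pi$ projects on a $(k-1)$-dimensional subspace of $U$. Then $n\,\mathbb EX^\top QX\to f(0)$. Moreover,

$$
\operatorname{var}(X^\top\Pi X)\le2k\|\Sigma\|^2+k\sum_{a,b,c}|\operatorname{cum}(X_0,X_a,X_b,X_c)|,
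$$

because $\sum_i|\Pi_{i,i+a}\Pi_{i+b,i+c}|\le\operatorname{tr}\Pi^2\le k$. So $nX^\top QX\to f(0)$ in probability, and the result follows. ∎

**Proof of Theorem 4.1.** Let $X\sim N(0,I)$ and let $T$ be exact with $d$ degrees of freedom. By Lemma 6.2 and polar coordinates in the range of $Q$, we can write $(X^\top QX)^{1/2}=\chi_dR$ with independent factors. Since $\mathbb E\log|T|=\mathbb E\log|t_d|$, we get $\mathbb E\log R=\log(|w|/\sqrt d)$. Jensen's inequality then gives

$$
\ell(T)\ge\Gamma_d\,e(T)^{-1/2},\qquad \Gamma_d=\frac{t_{d,\alpha/2}\,\mathbb E\chi_d}{z\sqrt d}. \tag{6.7}
$$

Equality holds for the statistics $T_U$, for which $R$ is constant.

Strict concavity of $\Phi$ on $(0,\infty)$ shows that $\Gamma_d>1$ for every $d$. The standard expansions

$$
\frac{t_{d,\alpha/2}}z=1+\frac{z^2+1}{4d}+O(d^{-2}),\qquad \frac{\mathbb E\chi_d}{\sqrt d}=1-\frac1{4d}+O(d^{-2})
$$

give $\Gamma_d=1+z^2/(4d)+O(d^{-2})$.

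By (3.5), (3.6) and (6.7), any sequence with $\ell(T)\to1$ has $d\to\infty$ and $dm/n\to0$. Along such a sequence,

$$
\ell(T)-1\ge(1+o(1))\Big(\frac{z^2}{4d}+\frac{\pi^2d^2m^2}{8n^2}\Big)-O(m/n).
$$

The expression in parentheses is smallest at $d=(zn/(\pi m))^{2/3}$, where it equals $\frac38(\pi z^2m/n)^{2/3}$. By (3.3) and equality in (6.7), weighted interlacing with $k$ asymptotic to this value achieves the same expansion. ∎

## References

Chen, X., Shao, Q.-M. and Wu, W. B. (2014). Self-normalized Cramér type moderate deviations under dependence. arXiv:1409.3642.

Chen, X., Shao, Q.-M., Wu, W. B. and Xu, L. (2016). Self-normalized Cramér-type moderate deviations under dependence. *Ann. Statist.* **44**.

Choi, M.-D., Kribs, D. W. and Życzkowski, K. (2006). Higher-rank numerical ranges and compression problems. *Linear Algebra Appl.* **418**.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* **34**.

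Dufour, J.-M. and Torrès, O. (1998). Union-intersection and sample-split methods in econometrics with applications to MA and SURE models. In *Handbook of Applied Economic Statistics*. Dekker.

Fox, B. L., Goldsman, D. and Swain, J. J. (1991). Spaced batch means. *Oper. Res. Lett.* **10**.

Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* **50**.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28**.

Jirak, M. (2026). Optimal self-normalized Cramér-type moderate deviation principles, improved optimal transport and weak dependence. arXiv:2612.11846.

Knill, E., Laflamme, R. and Viola, L. (2000). Theory of quantum error correction for general noise. *Phys. Rev. Lett.* **84**.

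Lazarus, E., Lewis, D. J. and Stock, J. H. (2021). The size-power tradeoff in HAR inference. *Econometrica* **89**.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics* **141**.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the t-distribution. *Ann. Math. Statist.* **14**.
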